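\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Sparsity Limits for Non-Linear Residual Balancing\\ without Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{meza} extends approximate residual balancing to $k$-sparse generalized linear outcome models under the condition $k^2\log p=o(\sqrt n)$, whereas the linear theory needs only $k\log p=o(\sqrt n)$. We show that this loss is unavoidable in a version of that paper's model. The link is known and increasing with three bounded derivatives, overlap is not assumed, the treated covariates are sub-Gaussian coordinate by coordinate, and the variance of first-order balancing is bounded at the true parameter. Suppose that $p\ge\max(n,k^{2+\eta})$ and that mild growth conditions hold. For every non-affine link, the average treatment effect on the treated can be estimated at rate $n^{-1/2}$ if and only if $k^2\log p=O(\sqrt n)$. If the link is also convex or concave, the minimax rate is
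\[
n^{-1/2}+\min\big\{k^2\log p/n,\ (k\log p/n)^{2/3}\big\}.
\]
For the remaining links, which include the logistic and the probit, the rate has the additional term $(k^2\log p/n)^{3/2}$, until this term reaches constant order and uniform consistency fails. The lower bounds hold even when the propensity score is known. Finally, if the treated second-moment matrix is at most $\Lambda\ge4$ times that of the controls, the threshold becomes $k\min(k,\sqrt\Lambda)\log p=O(\sqrt n)$, and an estimator computed by convex programs attains it.
\end{abstract}

\section{Introduction}

Unconfoundedness is easier to defend when many covariates are recorded, so treatment effects are often estimated with more covariates $p$ than observations $n$. A sparse outcome model can still be fitted in this regime, but its regularization bias is too large for inference. Approximate residual balancing \citep{aiw} removes the bias by adding a weighted sum of control residuals, with weights that match the control covariate means to the treated ones. If the outcome model is linear with $k$ nonzero coefficients, this gives $\sqrt n$-consistent inference on the average treatment effect on the treated (ATT) when $k\log p=o(\sqrt n)$.

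\citet{meza} carries the method over to outcome models $\psi(x^\top\beta_c)$ with a nonlinear link $\psi$. The weights there balance first moments weighted by $\psi'$ and second moments weighted by $\psi''$. Overlap is not assumed. Its place is taken by a bound $V$ on the variance of the first-order balancing weights. The sparsity condition is
\begin{equation}\label{eq:source}
k^2\log p=o(\sqrt n),
\end{equation}
so the admissible sparsity falls from about $n^{1/2}$ to about $n^{1/4}$. The square comes from bounding a Taylor remainder by $\|\hat\beta_c-\beta_c\|_1^2$. That bound looks wasteful, and one might expect a finer analysis, or more balancing constraints, to restore the linear condition.

We determine how far \eqref{eq:source} can be relaxed. The answer depends on what is assumed about the treated covariates. If only their individual coordinates are controlled, which is how sub-Gaussianity enters the remainder bounds of \citet{meza}, then \eqref{eq:source} has the right order, including the logarithm. Under Assumptions \ref{a:link}--\ref{a:regime} below, and for every non-affine link, we prove the following.

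\begin{enumerate}
\item \textbf{The $n^{1/4}$ threshold is sharp.} Estimation at rate $n^{-1/2}$ is possible exactly when $k^2\log p=O(\sqrt n)$. The lower bound uses Gaussian covariates with known laws in both arms.

\item \textbf{The minimax rate beyond the threshold.} For convex or concave links, the error grows like $k^2\log p/n$ up to $k=(n/\log p)^{1/4}$ and like $(k\log p/n)^{2/3}$ afterwards. If $\psi''$ changes sign, the term $(k^2\log p/n)^{3/2}$ takes over at $k=(n/\log p)^{5/14}$, and uniform consistency ends at $k\asymp(n/\log p)^{1/2}$.

\item \textbf{The value of a second-moment bound.} If the second-moment matrices satisfy $\Sigma_t\preceq\Lambda\Sigma_c$ with $\Lambda\geq4$, the exact threshold is $k\min(k,\sqrt\Lambda)\log p=O(\sqrt n)$. A direct bound on the Taylor remainder costs a factor $\Lambda$. We reach $\sqrt\Lambda$ by balancing each column of the treated second-moment matrix with its own weights.
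\end{enumerate}

\subsection{Related work}

\paragraph{Residual Balancing and Debiasing.}
Our balance constraint is the first-order constraint of \citet{meza}, which descends from \citet{jm14} and \citet{aiw}. For average partial effects with a known link, \citet{hw} obtain $\sqrt n$-inference under $k\log p=o(\sqrt n)$ when the design has bounded eigenvalues. Our upper bound for bounded $\Lambda$ is a two-sample analogue of theirs, and the new part is the dependence on $\Lambda$. \citet{lt} treat linear predictions with non-sparse loadings. Under strict overlap, \citet{gu} obtain remainders of the order of the squared stochastic error of the outcome regression for general function classes. Our examples show that a bounded balancing variance cannot replace overlap in guarantees of this kind once the link is curved.

\paragraph{Lower Bounds for Functionals of Sparse Vectors.}
For confidence intervals in linear regression, \citet{cg} establish the length $n^{-1/2}+k\log p/n$ for sparse loadings and $k\sqrt{\log p/n}$ for dense ones. The term $k\log p/n$ there requires an unknown design, and the variance bound $V$ excludes their dense loadings. \citet{cct} and \citet{gwcl} obtain terms of order $k\log p/n$ for squared norms and inner products. We use the same $\chi^2$ method with sparse priors. What is new is the choice of designs, which keeps the gradient of the estimand small under every hypothesis while its value moves by much more than $k\log p/n$. We are not aware of earlier results giving the exponent $2/3$, the dependence on convexity, or the factor $\sqrt\Lambda$ in this problem.

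\paragraph{Covering a Set of Gradients.}
Our rate-optimal estimator is a minimum-distance estimator in the spirit of \citet{yat} and \citet{ct}. Its analysis combines Maurey's empirical method \citep{pisier} with the perceptron covering argument of \citet{zhang}. The idea of measuring a nonlinear function by the entropy of its gradients appears, for a different purpose, in \citet{cd}.

\medskip
Section \ref{sec:setup} gives the model and the estimator. Section \ref{sec:theory} contains the lower bounds and the matching upper bound. Section \ref{sec:ext} treats bounded second-moment ratios, and Section \ref{sec:disc} concludes. Proofs are in the appendix.

\section{Setup and Notation}\label{sec:setup}

We observe two independent i.i.d.\ samples: $n_c$ controls $(X_i,Y_i)$, and $n_t$ treated units with covariates $T_i\in\R^p$. We take $n_t=n$ and $n_c=3n$, so that the controls split into three folds of size $n$. Another fixed ratio would change only constants. The matrix with rows $T_i^\top$ is $X_t$, and $X$, $T$ denote generic covariate vectors from the two arms. Under unconfoundedness and the outcome model below, the ATT is
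\[
\tau=\mu_t-\mu_c,\qquad \mu_c=F(\beta_c),\qquad F(b)=\frac1n\sum_{i=1}^n\psi(T_i^\top b),
\]
where $\mu_t$ is the conditional mean of the average treated outcome $\bar Y_t$. If the treated outcomes have bounded conditional variance, then $\bar Y_t-\mu_t=O_p(n^{-1/2})$. Their conditional law can be held fixed in all our lower bounds. The rates for $\tau$ and $\mu_c$ therefore agree, and we study $\mu_c$.

Write
\[
\Sigma_c=\E XX^\top,\qquad \Sigma_t=\E TT^\top,\qquad m_t(b)=\E[T\psi'(T^\top b)],\qquad \lambda=\sqrt{\frac{\log p}{n}}.
\]
Let $\|u\|_c^2=u^\top\Sigma_cu$ on $\R^p$, and let $\langle v,w\rangle_n=v^\top w/n$ on $\R^n$, with norm $\|\cdot\|_n$. The sub-Gaussian norm is $\|U\|_{sg}=\inf\{t>0:\E e^{U^2/t^2}\le2\}$.

\begin{Assumption}[Link]\label{a:link}
The link $\psi\in C^3(\R)$ is known and does not depend on $n$. It satisfies $\psi'>0$ and $|\psi'|,|\psi''|,|\psi'''|\le M$.
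\end{Assumption}

\begin{Assumption}[Sparse outcome model]\label{a:outcome}
For the controls, $Y=\psi(X^\top\beta_c)+\varepsilon$. Given $X$, the noise $\varepsilon$ has mean zero and sub-Gaussian norm at most $K$. Moreover, $\|\beta_c\|_0\le k$ and $\|\beta_c\|_c\le K$.
\end{Assumption}

\begin{Assumption}[Design]\label{a:design}
Every coordinate of $X$ and of $T$ has sub-Gaussian norm at most $K$. The controls satisfy $\Sigma_c\succeq K^{-2}I$ and $\|u^\top X\|_{sg}\le K\|u\|_c$ for all $u$. Finally,
\begin{equation}\label{eq:V}
m_t(\beta_c)^\top\Sigma_c^{-1}m_t(\beta_c)\le V.
\end{equation}
\end{Assumption}

\begin{Assumption}[Dimensions]\label{a:regime}
For a fixed $\eta>0$,
\[
k\ge2,\qquad p\ge\max(n,k^{2+\eta}),\qquad \log p\le n^{1/4},\qquad k\log p\le n/\log n .
\]
\end{Assumption}

Assumption \ref{a:link} covers the logistic and probit links and the convex link $\log(1+e^z)$. Condition \eqref{eq:V} is the feasibility condition in Theorem 2 of \citet{meza}, imposed at $\beta_c$ and written with uncentered moments. That condition bounds $m_t^\top\tilde\Sigma_c^{-1}\Sigma_c\tilde\Sigma_c^{-1}m_t$, where now $\tilde\Sigma_c=\E[\psi'(X^\top\beta_c)^2XX^\top]$. The two forms agree up to constants, because $c\Sigma_c\preceq\tilde\Sigma_c\preceq M^2\Sigma_c$ by \eqref{eq:smallball} below.

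We depart from that paper in a few other respects. Our link is fixed, rather than allowed to steepen with $n$. We ask that the whitened control vector be sub-Gaussian, rather than that its link-weighted entries be i.i.d. We derive the lasso rate from primitive conditions instead of assuming it, and we need no lower bound on $\|m_t\|_\infty$.

Let $\cP$ be the set of laws satisfying Assumptions \ref{a:outcome} and \ref{a:design}. The constants $K$ and $V$ are fixed and exceed a number depending only on $\psi$. For $\cQ\subseteq\cP$, the minimax error is
\[
\cR(\cQ)=\inf\Big\{r>0:\ \text{some estimator $\hat\mu$ has }\sup_{P\in\cQ}P(|\hat\mu-\mu_c|>r)\le\tfrac1{10}\Big\}.
\]
Assumptions \ref{a:link} and \ref{a:regime} are in force throughout, and $n$ is sufficiently large. Constants depend only on $(\psi,K,V,\eta)$, and all $O_p$ and $o(1)$ statements are uniform over the model. Note that $k\lambda^2\le1/\log n\to0$. A central quantity is
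\[
\rho_n=\min\{k^2\lambda^2,\ (k\lambda^2)^{2/3}\}.
\]

The following procedure attains the minimax rate. The constants $C_0,C_1,C_2$ are fixed in the appendix. All selections are made measurably, and an estimator is set to zero if one of its steps has no solution.

\paragraph{Step 1: Fit the outcome model.} Let $\Psi'=\psi$. On the first fold, compute
\[
\hat\beta_c\in\arg\min_b\Big\{\frac1n\sum_i\big[\Psi(X_i^\top b)-Y_iX_i^\top b\big]+2C_0\lambda\|b\|_1\Big\},
\]
and put $R=C_1k\lambda$.

\paragraph{Step 2: Find the candidates whose gradients can be balanced.} On the second fold, let $Z$ be the matrix with rows $\psi'(X_i^\top\hat\beta_c)X_i^\top$, and let $\hat\varepsilon_i=Y_i-\psi(X_i^\top\hat\beta_c)$. Say that $\gamma\in\R^n$ \emph{balances} $g\in\R^p$ if
\begin{equation}\label{eq:bal}
\|g-Z^\top\gamma\|_\infty\le C_2\lambda,\qquad \|\gamma\|_2\le C_2n^{-1/2},\qquad\|\gamma\|_\infty\le n^{-2/3}.
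\end{equation}
Define the compact set
\[
\cC=\{b:\ \|b-\hat\beta_c\|_1\le R\ \text{ and some $\gamma$ balances }\nabla F(b)\}.
\]

\paragraph{Step 3: Balance a net of gradients.} Take the partition in Proposition \ref{p:cover} below, with $N=\lfloor(k^2\lambda)^{2/3}\rfloor$. From each cell that meets $\cC$, pick one point $b_l\in\cC$. Set $g_l=\nabla F(b_l)$ and choose weights $\gamma_l$ that balance $g_l$. These choices do not use the outcomes of the second fold.

\paragraph{Step 4: Refit and plug in.} Compute
\[
\tilde\beta\in\arg\min_{b\in\cC}\ \max_l\big|\gamma_l^\top\hat\varepsilon-g_l^\top(b-\hat\beta_c)\big|,\qquad \hat\mu_c=F(\tilde\beta).
\]

\section{Theoretical guarantees}\label{sec:theory}

\subsection{A lower bound for every non-affine link}

\begin{theorem}\label{t:gauss}
Suppose that $\psi$ is not affine, and let $m$ be an integer with
\[
1\le m\le\min\{k-1,\ (k\lambda^2)^{-1/3}\}.
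\]
There are laws for $X$ and $T$, each consisting of an intercept and a centered Gaussian vector, with $\Sigma_t\preceq4m^2\Sigma_c$, such that the set $\cQ$ of members of $\cP$ with these covariate laws satisfies
\[
\cR(\cQ)\ge c\,\big(n^{-1/2}+m\,k\lambda^2\big).
\]
In particular, $\cR(\cP)\ge c'(n^{-1/2}+\rho_n)$. If $0<\psi<1$, the bound holds with binary outcomes.
\end{theorem}

The covariate laws are fixed within $\cQ$, so knowing the propensity score does not help.

The construction explains the rate. Divide the covariates into blocks, each with a common factor. Treated units load on the factor with weight $1$, and controls with weight $1/(2m)$. Hide $m$ coefficients of order $\lambda$ in each of about $k/m$ randomly chosen blocks. The control outcomes cannot detect them. In the treated index, however, the coefficients within a block add up, and the index has variance of order $(k/m)(m\lambda)^2=mk\lambda^2$. The curvature of $\psi$ turns this variance into a shift of $\mu_c$. The blocks contribute at most a constant times $m^3k\lambda^2$ to the left side of \eqref{eq:V}, which is why $m$ stops at $(k\lambda^2)^{-1/3}$.

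\begin{rem}\label{r:robust}
The threshold does not depend on imposing \eqref{eq:V} only at $\beta_c$. For $k\le(n/\log p)^{1/4}$, a range that contains the threshold, the example keeps $m_t(b)^\top\Sigma_c^{-1}m_t(b)$ bounded on any $\ell_1$-ball of radius $O(k\lambda)$ around $\beta_c$. Also, the correlation among the controls is needed only for the logarithms. A variant with $\Sigma_c=I$ gives the lower bound $c\min\{k^2/n,(k/n)^{2/3}\}$. Both claims are verified in Appendix \ref{app:gauss}.
\end{rem}

\subsection{A further lower bound for links with an inflection}

If $\psi$ is convex, an increment of $F$ lies between the directional derivatives at its two endpoints. If $\psi''$ changes sign, both derivatives can vanish while $F$ still moves. This leads to a second obstruction.

\begin{theorem}\label{t:cubic}
Suppose that $\psi''$ takes both signs. There is a law for $T$ with bounded coordinates such that, with $X$ consisting of an intercept and independent standard Gaussians, the set $\cQ$ of members of $\cP$ with these covariate laws satisfies
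\[
\cR(\cQ)\ge c\,\min\{k\lambda,1\}^3 .
\]
If $0<\psi<1$, the bound holds with binary outcomes.
\end{theorem}

\subsection{Balancing many gradients at once}

The upper bound rests on two facts. First, a weighted sum of residuals estimates $g^\top(\beta_c-\hat\beta_c)$, with one bias bound valid for every vector $g$ that can be balanced.

\begin{prop}\label{p:bal}
With probability $1-o(1)$, we have $\beta_c\in\cC$. Moreover,
\[
\sup\big|\gamma^\top\hat\varepsilon-g^\top(\beta_c-\hat\beta_c)-\gamma^\top\varepsilon\big|=O_p(k\lambda^2),
\]
where the supremum is over all pairs $(g,\gamma)$ satisfying \eqref{eq:bal}.
\end{prop}

We would like to balance $\nabla F(\beta_c)$, which is unknown. The second fact is that there are few essentially different candidates for it. Put $A=\max_j(n^{-1}\sum_i|T_{ij}|^3)^{1/3}$.

\begin{prop}\label{p:cover}
For every integer $N\ge0$, the ball $\{b:\|b-\hat\beta_c\|_1\le R\}$ has a partition into at most $(2p+1)^{2N}$ cells, depending on the data only through $X_t$ and $\hat\beta_c$, such that any $b,b'$ in the same cell satisfy
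\[
\|\nabla F(b)-\nabla F(b')\|_\infty\le\frac{2MA^2R}{\max(N,1)} .
\]
\end{prop}

Maurey's method alone gives diameter of order $N^{-1/2}$. We gain a second factor $N^{-1/2}$ because the design appears twice in $\nabla F(b)=X_t^\top\psi'(X_tb)/n$. Balancing one gradient from each cell costs $\sqrt N\lambda$ in noise and leaves an approximation error of order $R^2/N$. For $k^2\lambda\ge1$, the best choice of $N$ makes both of order $(k\lambda^2)^{2/3}$.

\begin{theorem}\label{t:upper}
Uniformly over $\cP$, the estimator of Steps 1--4 satisfies
\[
\hat\mu_c-\mu_c=O_p\big(n^{-1/2}+\rho_n+(k\lambda)^3\big).
\]
If $\psi$ is convex or concave, the term $(k\lambda)^3$ can be omitted.
\end{theorem}

\subsection{The minimax rate}

\begin{theorem}\label{t:main}
Let Assumptions \ref{a:link} and \ref{a:regime} hold, and suppose that $\psi$ is not affine.
\begin{enumerate}[label=(\alph*)]
\item If $\psi$ is convex or concave, then
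\[
\cR(\cP)\asymp\frac1{\sqrt n}+\min\Big\{\frac{k^2\log p}{n},\Big(\frac{k\log p}{n}\Big)^{2/3}\Big\}.
\]
\item Otherwise,
\[
\min\{\cR(\cP),1\}\asymp\frac1{\sqrt n}+\min\Big\{\frac{k^2\log p}{n},\Big(\frac{k\log p}{n}\Big)^{2/3}\Big\}+\min\Big\{\frac{k^2\log p}{n},1\Big\}^{3/2}.
\]
\item In both cases, $\cR(\cP)=O(n^{-1/2})$ if and only if $k^2\log p=O(\sqrt n)$.
\end{enumerate}
\end{theorem}

The table shows $\min\{\cR(\cP),1\}$ for $k=n^x$ and polynomial $p$, up to logarithms.

\begin{center}
\begin{tabular}{lcccc}
\toprule
Non-affine link & $0<x\le\frac14$ & $\frac14\le x\le\frac5{14}$ & $\frac5{14}\le x\le\frac12$ & $\frac12\le x<1$\\
\midrule
Convex or concave & $n^{-1/2}$ & $n^{-2(1-x)/3}$ & $n^{-2(1-x)/3}$ & $n^{-2(1-x)/3}$\\
Neither & $n^{-1/2}$ & $n^{-2(1-x)/3}$ & $n^{-3(1/2-x)}$ & $1$\\
\bottomrule
\end{tabular}
\end{center}

\section{Extension}\label{sec:ext}
\subsection{Bounded second-moment ratio}

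To go beyond \eqref{eq:source}, one must assume more. For $\Lambda\in[4,\infty)$, possibly depending on $n$, let
\[
\cP_\Lambda=\{P\in\cP:\ \Sigma_t\preceq\Lambda\Sigma_c\},
\]
and let $\cP_\infty=\cP$. If $T$ is sub-Gaussian as a vector, with norm bounded uniformly over unit directions, then $\Lambda$ is a constant.

On $\cP_\Lambda$, transferring the lasso's squared prediction error from the controls to the treated gives the bound $\Lambda k\lambda^2$. We improve on it by refitting. Keep Step 1, write $\hat\Sigma_t=X_t^\top X_t/n$, and continue as follows.

\paragraph{Step 2$'$: Balance each column of $\hat\Sigma_t$.} On the second fold, choose for each $j\le p$ weights $\gamma_j$ that balance $g_j=\Lambda^{-1/2}\hat\Sigma_te_j$, without using that fold's outcomes. Compute
\[
\tilde\beta\in\arg\min_{\|b-\hat\beta_c\|_1\le R}\ \max_j\big|\gamma_j^\top\hat\varepsilon-g_j^\top(b-\hat\beta_c)\big|.
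\]
If $\Lambda=\infty$, take $\tilde\beta=\hat\beta_c$ instead.

\paragraph{Step 3$'$: Balance the nearest feasible gradient.} Form $Z$ and $\hat\varepsilon$ on the third fold, still using $\hat\beta_c$. Over $(w,\gamma)\in\R^n\times\R^n$, solve
\[
\min\ \|w-\psi'(X_t\tilde\beta)\|_n\qquad\text{subject to}\qquad\gamma\text{ balances }g=X_t^\top w/n .
\]

\paragraph{Step 4$'$: Estimate $\mu_c$.} Set $\check\mu_c=F(\tilde\beta)+\gamma^\top\hat\varepsilon-g^\top(\tilde\beta-\hat\beta_c)$.

\medskip
Every optimization problem in this procedure is a convex program of polynomial size.

\begin{theorem}\label{t:lambda}
Let Assumptions \ref{a:link} and \ref{a:regime} hold, let $4\le\Lambda\le\infty$, and put $r_n=\min(k,\sqrt\Lambda)\,k\log p/n$.
\begin{enumerate}[label=(\alph*)]
\item If $k\lambda\le1$, then uniformly over $\cP_\Lambda$,
\[
\check\mu_c-\mu_c=\gamma^\top\varepsilon+O_p(r_n)=O_p(n^{-1/2}+r_n).
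\]
\item Let $s_n^2=\sum_i\gamma_i^2\Var(\varepsilon_i\mid X_i)$, summed over the third fold. If $r_n=o(n^{-1/2})$ and $s_n^2\ge c/n$ with probability tending to one, then $(\check\mu_c-\mu_c)/s_n\to\mathcal N(0,1)$ in distribution.
\item If $\psi$ is not affine, then
\[
\cR(\cP_\Lambda)\ge c\big(n^{-1/2}+\min\{r_n,(k\lambda^2)^{2/3}\}\big),
\]
and $\cR(\cP_\Lambda)=O(n^{-1/2})$ if and only if $k\min(k,\sqrt\Lambda)\log p=O(\sqrt n)$.
\end{enumerate}
\end{theorem}

For a non-affine link, $\check\mu_c$ is therefore $\sqrt n$-consistent over $\cP_\Lambda$ whenever any estimator is. It is rate optimal whenever $k\lambda\le1$ and $r_n\le(k\lambda^2)^{2/3}$. As $\Lambda$ grows from a constant to $k^2$, the threshold moves from that of the linear theory to \eqref{eq:source}.

\section{Discussion and Conclusion}\label{sec:disc}

With a linear link, the treated covariates matter only through their mean, and condition \eqref{eq:V} controls that mean. With a curved link, they also matter through the spread of the index, which can be inflated by coefficients too small to detect. This is the source of the $n^{1/4}$ threshold.

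The results also clarify the role of second-order balance. Over $\cP$, no additional constraint on the weights can raise the threshold, and Theorem \ref{t:lambda} with $\Lambda=\infty$ reaches it using first-order constraints alone. Second moments become useful when $\Lambda$ is much smaller than $k^2$, where our procedure uses them to improve the outcome fit.

Our estimators use $k$ and the constants of the model, and we do not study adaptation. Steps 2--4 involve an exhaustive search, and we do not know whether the rate $(k\log p/n)^{2/3}$ can be attained over $\cP$ in polynomial time. For $k>(n/\log p)^{1/4}$, the rates are those of the model in which \eqref{eq:V} holds at the true parameter, and they could be faster if it were imposed on a whole neighborhood. Unknown links and links with unbounded derivatives are not covered.

\appendix
\section{Proofs}

We write $\beta$ for $\beta_c$ and $\hat\beta$ for $\hat\beta_c$. We use standard facts on sub-Gaussian variables \citep[Chapter 2]{versh}. In particular, a product of two sub-Gaussian variables is sub-exponential. By Bernstein's inequality and $\log p\le n^{1/4}$, an average of $n$ i.i.d.\ variables with bounded sub-exponential norm is within $C\lambda$ of its mean with probability at least $1-2p^{-4}$.

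\subsection{The first-stage fit}

If $\|u\|_c=1$, then $\E(X^\top u)^4\le C$. The Paley--Zygmund inequality gives $P(|X^\top u|\ge1/2)\ge2c_0$ for a constant $c_0>0$. Put $H=(K+1)/\sqrt{c_0}$. If $\|b\|_c\le K+1$, then $P(|X^\top b|>H)\le c_0$ by Markov's inequality. For all such $u$ and $b$,
\begin{equation}\label{eq:smallball}
\E\big[1\{|X^\top b|\le H\}\min\{(X^\top u)^2,1\}\big]\ge c_0/4 .
\end{equation}
Let $\kappa=\min_{|z|\le H+1}\psi'(z)>0$.

The next lemma follows the usual restricted strong convexity argument \citep{neg}. We give the proof because the largest eigenvalue of $\Sigma_c$ may be unbounded.

\begin{lemma}\label{l:lasso}
For suitable $C_0$ and $C_1$, with probability $1-o(1)$, the minimizer $\hat\beta$ exists and satisfies $\|\hat\beta-\beta\|_1\le R$ and $\|\hat\beta-\beta\|_c^2\le Ck\lambda^2$.
\end{lemma}

\begin{proof}
Choose $C_0$ so that $\|n^{-1}\sum_iX_i\varepsilon_i\|_\infty\le C_0\lambda$ with probability $1-o(1)$.

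Let $\mathcal U=\{u:\|u\|_c=1,\ \|u\|_1\le4K\sqrt k\}$, and consider the empirical version of the left side of \eqref{eq:smallball} at $b=\beta$. The map $y\mapsto\min(y^2,1)$ is $2$-Lipschitz and vanishes at zero. By symmetrization and contraction \citep[Theorem 4.12]{ledoux}, the expected maximal deviation from the mean over $\mathcal U$ is at most
\[
C\sqrt k\ \E\Big\|\frac1n\sum_i\epsilon_iX_i\Big\|_\infty\le C'\sqrt k\,\lambda\to0,
\]
where the $\epsilon_i$ are random signs. So, with probability $1-o(1)$, the empirical version is at least $c_0/8$ on all of $\mathcal U$. Work on these two events.

Let $\mathcal L$ be the set of $\Delta$ for which the objective of Step 1 is no larger at $\beta+\Delta$ than at $\beta$. It is closed, convex, and contains $0$. Let $I$ be the support of $\beta$. For $\Delta\in\mathcal L$,
\[
0\le\frac1n\sum_i\big[\Psi(X_i^\top(\beta+\Delta))-\Psi(X_i^\top\beta)-\psi(X_i^\top\beta)X_i^\top\Delta\big]\le C_0\lambda\big(3\|\Delta_I\|_1-\|\Delta_{I^c}\|_1\big).
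\]
Hence $\|\Delta\|_1\le4\|\Delta_I\|_1\le4K\sqrt k\|\Delta\|_c$. Each summand is nonnegative, and it is at least $\frac\kappa2\min\{(X_i^\top\Delta)^2,1\}$ when $|X_i^\top\beta|\le H$. If $t=\|\Delta\|_c\in(0,1]$, then $\Delta/t\in\mathcal U$, and so
\[
\kappa c_0t^2/16\le3C_0K\sqrt k\,\lambda\,t .
\]
Thus $t\le C\sqrt k\lambda<1$. By convexity, $\mathcal L$ has no point with $\|\Delta\|_c>1$ either. It follows that $\mathcal L$ is compact, a minimizer exists, and both bounds hold.
\end{proof}

\subsection{Proof of Proposition \ref{p:bal}}\label{app:bal}

\begin{proof}
Condition on the first fold, on the event of Lemma \ref{l:lasso}. Then $\|\hat\beta\|_c\le K+1$, and \eqref{eq:smallball} gives
\[
\Gamma:=\E_X[\psi'(X^\top\hat\beta)XX^\top]\succeq(\kappa c_0/4)\,\Sigma_c .
\]
Let $\bar g$ be a deterministic vector with $\bar g^\top\Sigma_c^{-1}\bar g\le\max(V,K^2)$, and put $u=\Gamma^{-1}\bar g$. From $c\|u\|_c^2\le u^\top\Gamma u=u^\top\bar g\le C\|u\|_c$ we get $\|u\|_c\le C'$.

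Take $\gamma_i=X_i^\top u/n$. Then $\E Z^\top\gamma=\Gamma u=\bar g$. Each coordinate of $Z^\top\gamma$, and also $n\|\gamma\|_2^2$, is an average of i.i.d.\ variables with bounded sub-exponential norm. In addition, $P(\|\gamma\|_\infty>n^{-2/3})\le2ne^{-cn^{2/3}}$. Thus, with probability $1-O(p^{-3})$,
\begin{equation}\label{eq:oracle}
\|\bar g-Z^\top\gamma\|_\infty\le C\lambda,\qquad\|\gamma\|_2\le Cn^{-1/2},\qquad\|\gamma\|_\infty\le n^{-2/3}.
\end{equation}
Apply this with $\bar g=m_t(\beta)$. Since $\|\nabla F(\beta)-m_t(\beta)\|_\infty\le C\lambda$ with probability $1-o(1)$, the vector $\nabla F(\beta)$ can be balanced if $C_2$ is large enough. With Lemma \ref{l:lasso}, this gives $\beta\in\cC$.

For the second claim, put $\delta=\beta-\hat\beta$. Taylor's theorem gives $\hat\varepsilon=Z\delta+\varepsilon+v$, with $|v_i|\le\frac M2(X_i^\top\delta)^2$. Every pair satisfying \eqref{eq:bal} therefore has
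\[
|\gamma^\top\hat\varepsilon-g^\top\delta-\gamma^\top\varepsilon|\le C_2\lambda R+\frac{C_2M}2\Big(\frac1n\sum_i(X_i^\top\delta)^4\Big)^{1/2}.
\]
The right side does not depend on the pair. The average in it has conditional mean at most $C\|\delta\|_c^4\le C'(k\lambda^2)^2$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{p:cover}}

\begin{proof}
Let $x_j$ be the $j$th column of $X_t$. Then $\|x_j\|_n\le A$ and $\partial_jF(b)=\langle x_j,\psi'(X_tb)\rangle_n$. It follows that $\|\nabla F(b)-\nabla F(b')\|_\infty\le MA^2\|b-b'\|_1$, which settles the cases $N=0$ and $A=0$.

Otherwise, let $\mathcal S$ be the set of sums of $N$ elements of $\{0,\pm e_1,\dots,\pm e_p\}$, so that $|\mathcal S|\le(2p+1)^N$. Fix $b=\hat\beta+\delta$ with $\|\delta\|_1\le R$.

\emph{Approximating the index.} There is a random element of $\{0,\pm e_j\}$ with mean $\delta/R$. If $s$ is the sum of $N$ independent copies, then $\E\|X_t(\delta-Rs/N)\|_n^2\le A^2R^2/N$. So for some $s\in\mathcal S$, with $b_s=\hat\beta+Rs/N$, the vector $w=\psi'(X_tb)-\psi'(X_tb_s)$ satisfies
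\[
\|w\|_n^2\le M^2A^2R^2/N .
\]

\emph{Approximating the inner products with $w$.} Put $h=MA^2R/N$ and start from $w'=0$. While some $j$ has $|\langle x_j,w-w'\rangle_n|>h$, add $\pm hA^{-2}x_j$ to $w'$, with the sign of that inner product. Each step lowers $\|w-w'\|_n^2$ by more than
\[
2h^2/A^2-h^2/A^2=M^2A^2R^2/N^2 .
\]
The process therefore stops after fewer than $N$ steps. At that point $w'=hA^{-2}X_ts'$ for some $s'\in\mathcal S$, and
\[
\big\|\nabla F(b)-\nabla F(b_s)-hA^{-2}X_t^\top X_ts'/n\big\|_\infty\le h .
\]

Order the pairs in $\mathcal S^2$, and assign each $b$ to the first pair $(s,s')$ for which the last inequality holds. This is the required partition.
\end{proof}

\subsection{Proof of Theorem \ref{t:upper}}\label{app:upper}

\begin{proof}
We first show that $A\le C$ with probability $1-o(1)$. Since $p\ge n$, all $|T_{ij}|$ are at most $C\sqrt{\log p}$ with probability $1-o(1)$. After truncation at this level, the variables $|T_{ij}|^3$ have bounded mean and variance, and they are at most $C(\log p)^{3/2}$. By Bernstein's inequality, a column average exceeds its mean by $1$ with probability at most $\exp\{-cn/(\log p)^{3/2}\}=o(1/p)$. A union bound gives the claim.

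Let $D(b)$ be the objective in Step 4. Condition on the first fold, on $X_t$, and on the covariates of the second fold. The weights $\gamma_l$ are then fixed, and each $\gamma_l^\top\varepsilon$ has sub-Gaussian norm at most $Cn^{-1/2}$. There are at most $(2p+1)^{2N}$ of them, so Proposition \ref{p:bal} gives
\[
D(\beta)=O_p\big(n^{-1/2}+\sqrt N\lambda+k\lambda^2\big).
\]
Work on the event $\beta\in\cC$, and put $\Delta=\tilde\beta-\beta$. Then $\|\Delta\|_1\le2R$ and $D(\tilde\beta)\le D(\beta)$, so $\max_l|g_l^\top\Delta|\le2D(\beta)$. Every $b\in\cC$ shares a cell with some $b_l$. Proposition \ref{p:cover} now yields
\begin{equation}\label{eq:dir}
\sup_{b\in\cC}|\nabla F(b)^\top\Delta|\le2D(\beta)+\frac{4MA^2R^2}{\max(N,1)}=O_p(n^{-1/2}+\rho_n).
\end{equation}
To see the last equality, note that $k\lambda^2\le\rho_n$. If $k^2\lambda<1$, then $N=0$ and $\rho_n=k^2\lambda^2$. If $k^2\lambda\ge1$, then $\sqrt N\lambda$ and $R^2/N$ both have order $(k\lambda^2)^{2/3}=\rho_n$.

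Let $f(t)=F(\beta+t\Delta)$, so that $\hat\mu_c-\mu_c=f(1)-f(0)$. Both $\beta$ and $\tilde\beta$ lie in $\cC$, so \eqref{eq:dir} bounds $|f'(0)|$ and $|f'(1)|$. If $\psi$ is convex or concave, then $f'$ is monotone and $f(1)-f(0)$ lies between $f'(0)$ and $f'(1)$. In general, two integrations by parts give the trapezoid identity
\begin{equation}\label{eq:trap}
f(1)-f(0)=\frac{f'(0)+f'(1)}2-\frac12\int_0^1t(1-t)f'''(t)\,dt .
\end{equation}
By Minkowski's inequality, $|f'''|\le Mn^{-1}\sum_i|T_i^\top\Delta|^3\le M(2AR)^3$, which is $O_p((k\lambda)^3)$.
\end{proof}

\subsection{A testing lemma}\label{app:test}

Both lower bounds use the following setting. Fix $\alpha\in\R$ and numbers $y_0<\psi(\alpha)<y_1$. If $0<\psi<1$, take $y_0=0$ and $y_1=1$. Given that its conditional mean is $\mu$, let $Y$ have the law on $\{y_0,y_1\}$ with mean $\mu$ if $\mu\in[y_0,y_1]$, and let $Y=\mu$ otherwise. The noise is then bounded by $y_1-y_0$.

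Let $X=(1,U)$ with $U\sim\mathcal N(0,S_c)$, and fix any law for $T$. Write $P_b$ for the law of the whole sample when $\beta_c=b$. Put $\beta^0=(\alpha,0)$, and let $G$ denote a standard Gaussian variable.

\begin{lemma}\label{l:test}
There are constants $c_*,C_*,C>0$, depending only on $(\psi,\alpha,y_0,y_1)$, with the following property. Let $\pi$ be a finitely supported prior on $\R^{p-1}$. Suppose that all $\theta,\theta'$ in its support satisfy $\theta^\top S_c\theta'\ge0$ and $\theta^\top S_c\theta=\sigma_c^2$, where $0<\sigma_c^2\le c_*/\log n$. Then there is $\alpha'$ with
\[
|\alpha'-\alpha|\le C\sigma_c^2,\qquad|\E\psi(\alpha'+\sigma_cG)-\psi(\alpha)|\le C\sigma_c^4,
\]
such that $\bar P=\int P_{(\alpha',\theta)}\,\pi(d\theta)$ satisfies
\[
\mathrm{TV}(P_{\beta^0},\bar P)\le\frac6n+\frac12\Big(\E_{\theta,\theta'\sim\pi}\exp(C_*n\,\theta^\top S_c\theta')-1\Big)^{1/2},
\]
where $\theta$ and $\theta'$ are independent.
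\end{lemma}

\begin{proof}
Let $\bar\psi$ be $\psi$ clipped to $[y_0,y_1]$. Choose $d_0>0$ with $\bar\psi=\psi$ on $[\alpha-2d_0,\alpha+2d_0]$. For $|x-\alpha|\le d_0$, the difference $|\bar\psi(x+y)-\psi(x+y)|$ vanishes if $|y|\le d_0$ and is at most $M|y|$ otherwise. It is therefore at most $Cy^4$, and uniformly in such $x$,
\[
\E\bar\psi(x+\sigma_cG)=\E\psi(x+\sigma_cG)+O(\sigma_c^4)=\psi(x)+O(\sigma_c^2).
\]
Since $\psi'(\alpha)>0$, the intermediate value theorem gives $\alpha'=\alpha+O(\sigma_c^2)$ with $\E\bar\psi(\alpha'+\sigma_cG)=\psi(\alpha)$. This proves the two bounds involving $\alpha'$.

Take $c_*=d_0^2/4$. Replacing $\psi$ by $\bar\psi$ in the law of the control outcomes changes $\bar P$ by at most $3nP(\sigma_c|G|>d_0)\le6/n$ in total variation. After this replacement, the likelihood ratio of one control observation against $P_{\beta^0}$ is
\[
1+h_\theta(U)\,\frac{Y-\psi(\alpha)}{v},\qquad h_\theta(U)=\bar\psi(\alpha'+U^\top\theta)-\psi(\alpha),
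\]
where $v=(y_1-\psi(\alpha))(\psi(\alpha)-y_0)$ is the null variance of $Y$. The $\chi^2$ divergence of the modified mixture from $P_{\beta^0}$ thus satisfies
\[
1+\chi^2=\E_{\theta,\theta'}\big(1+\E_U[h_\theta h_{\theta'}]/v\big)^{3n}.
\]
Expand $f(z)=\bar\psi(\alpha'+\sigma_cz)-\psi(\alpha)$ in orthonormal Hermite polynomials, with coefficients $f_j$. Our choice of $\alpha'$ gives $f_0=0$. With $\varrho=\theta^\top S_c\theta'/\sigma_c^2\in[0,1]$,
\[
0\le\E_U[h_\theta h_{\theta'}]=\sum_{j\ge1}f_j^2\varrho^j\le\varrho\Var f(G)\le M^2\,\theta^\top S_c\theta',
\]
because $f$ is $M\sigma_c$-Lipschitz. Take $C_*=3M^2/v$ and use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.
\end{proof}

\paragraph{From testing to estimation.} Suppose that $P_{\beta^0}$ and all components of $\bar P$ lie in $\cQ$, that $\mathrm{TV}(P_{\beta^0},\bar P)\le1/2$, and that
\begin{equation}\label{eq:sep}
\bar P\big(|\mu_c-F(\beta^0)|>2r\big)=1-o(1).
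\end{equation}
Then $\cR(\cQ)\ge r$. Indeed, $F(\beta^0)$ is observable and equals $\mu_c$ under $P_{\beta^0}$. Given an estimator that is within $r$ of $\mu_c$ with probability $9/10$, reject when $|\hat\mu-F(\beta^0)|>r$. This test has size at most $1/10$ and power at least $9/10-o(1)$, which contradicts the bound on total variation.

\paragraph{The parametric term.} Apply this argument to the single alternative $(\alpha+c/\sqrt n,0)$. The same form of likelihood ratio gives $1+\chi^2\le\exp(C_*c^2)$, and $\mu_c$ moves by order $n^{-1/2}$. For small $c$, we get $\cR(\cQ)\ge c'n^{-1/2}$ whenever both laws lie in $\cQ$. They do in both constructions below.

\paragraph{Common parameters.} Put $J=\lfloor\sqrt{p-1}/k\rfloor$. Assumption \ref{a:regime} gives $J\ge p^{\nu}$ with $\nu=\eta/(8+4\eta)$. The nonzero slopes will have size $a=c_1\lambda$. We take the constant $c_1\in(0,1)$ small enough that
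\begin{equation}\label{eq:c1}
2ka^2\le c_*/\log n\qquad\text{and}\qquad\exp(C_*na^2)\le\sqrt J .
\end{equation}

\subsection{Proof of Theorem \ref{t:gauss}}\label{app:gauss}

\begin{proof}
Choose $\alpha$ with $\psi''(\alpha)\ne0$. Let $q=\lfloor(k-1)/m\rfloor$, so that $k/4\le qm\le k-1$.

\emph{The design.} Among the $p-1$ non-intercept coordinates, form $q$ groups. Each group has $qJ$ blocks, each block has $m$ cells, and each cell has $mJ$ coordinates. This uses $(qmJ)^2\le p-1$ coordinates. With $\one_B$ the indicator vector of block $B$, set
\[
S_c=I+\frac1{4m^2}\sum_B\one_B\one_B^\top,\qquad S_t=I+\sum_B\one_B\one_B^\top .
\]
Let $X$ and $T$ consist of an intercept followed by centered Gaussian vectors with covariances $S_c$ and $S_t$. Then $\Sigma_c\succeq I$ and $\Sigma_t\preceq4m^2\Sigma_c$, and every coordinate has variance at most $2$.

\emph{The prior.} Independently in each group, choose one block uniformly at random. In each cell of that block, independently choose one coordinate uniformly. Let $\theta$ equal $a$ on the $qm$ chosen coordinates and $0$ elsewhere. The index variances in the two arms are
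\[
\sigma_c^2=qa^2(m+\tfrac14)\le2ka^2,\qquad\sigma_t^2=\theta^\top S_t\theta=qa^2(m+m^2).
\]
They satisfy
\begin{equation}\label{eq:sig}
\tfrac14mka^2\le\sigma_t^2\le2mka^2\le2(k\lambda^2)^{2/3}\to0,\qquad\sigma_t^2-\sigma_c^2\ge\tfrac38\sigma_t^2 .
\end{equation}
By \eqref{eq:c1}, Lemma \ref{l:test} applies and provides $\alpha'$.

\emph{Membership in the model.} Only \eqref{eq:V} needs an argument. For any $b=(b_0,u)$, Gaussian integration by parts gives
\[
m_t(b)=\big(\E\psi'(T^\top b),\ \E[\psi''(T^\top b)]\,S_tu\big).
\]
Here $S_tu=u+\sum_B(\one_B^\top u)\one_B$. The matrix $S_c\succeq I$ is block diagonal, and
\[
\one_B^\top S_c^{-1}\one_B=\frac{|B|}{1+|B|/(4m^2)}\le4m^2 .
\]
Therefore
\begin{equation}\label{eq:Vcheck}
m_t(b)^\top\Sigma_c^{-1}m_t(b)\le M^2\Big(1+2\|u\|_2^2+8m^2\sum_B(\one_B^\top u)^2\Big).
\end{equation}
For $u=\theta$, we have $\|\theta\|_2^2\le ka^2\le1$ and $m^2\sum_B(\one_B^\top\theta)^2=qm^4a^2\le m^3k\lambda^2\le1$. So \eqref{eq:V} holds for $u=0$ and for every draw from the prior, provided $V\ge11M^2$.

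\emph{Indistinguishability.} For two draws from the prior,
\[
\theta^\top S_c\theta'=a^2\,\#\{\text{common coordinates}\}+\tfrac14a^2\,\#\{\text{common blocks}\}.
\]
In a given group, the two blocks agree with probability $1/(qJ)$. If they do, the chosen coordinates agree with probability $1/(mJ)$ in each of the $m$ cells, independently. By \eqref{eq:c1},
\[
\E\exp(C_*n\,\theta^\top S_c\theta')\le\Big[1+\frac{\sqrt J}{qJ}\Big(1+\frac{\sqrt J}{mJ}\Big)^m\Big]^q\le\exp(e/\sqrt J)\to1 .
\]
Hence $\mathrm{TV}(P_{\beta^0},\bar P)\to0$.

\emph{Separation.} Here $F(\beta^0)=\psi(\alpha)$. Under any component of $\bar P$, Lemma \ref{l:test} and Taylor's theorem give
\begin{align*}
\E\mu_c-\psi(\alpha)&=\E\psi(\alpha'+\sigma_tG)-\E\psi(\alpha'+\sigma_cG)+O(\sigma_c^4)\\
&=\tfrac12\psi''(\alpha')(\sigma_t^2-\sigma_c^2)+O(\sigma_t^3).
\end{align*}
By \eqref{eq:sig} and $\alpha'\to\alpha$, this is at least $c\sigma_t^2$ in absolute value. The standard deviation of $\mu_c$ is at most $M\sigma_t/\sqrt n$, which is $o(\sigma_t^2)$ because $n\sigma_t^2\ge c_1^2\log p\to\infty$. So \eqref{eq:sep} holds with $r$ of order $mk\lambda^2$. Together with the parametric term, this proves the first bound. For the second, take $m=\lfloor\min\{k-1,(k\lambda^2)^{-1/3}\}\rfloor$.
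\end{proof}

\begin{proof}[Verification of Remark \ref{r:robust}]
If $\|b-\beta_c\|_1=O(k\lambda)$, then $\|u\|_1=O(k\lambda)$. The right side of \eqref{eq:Vcheck} is then $O(1+m^2k^2\lambda^2)$, which is bounded when $k^2\lambda\le1$.

For the second claim, take $S_c=I$, cells of size $m$, $m=\lfloor\min\{k-1,(n/k)^{1/3}\}\rfloor$, and $a=c_1/\sqrt n$ with $C_*c_1^2\le1$. Now $\one_B^\top S_c^{-1}\one_B=m^2$, so \eqref{eq:Vcheck} still holds, and $qm^4a^2\le1$. The exponential moment is at most
\[
\big[1+(qJ)^{-1}(1+e/m)^m\big]^q\le\exp(e^e/J)\to1 .
\]
Also $\sigma_t^2\asymp mk/n\to0$. If $mk/n\ge n^{-1/2}$, then $n\sigma_t^2\to\infty$ and the separation argument is unchanged. Otherwise the parametric term already gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{t:cubic}}

\begin{proof}
As in the dense-loading bound of \citet{cg}, we hide the sum of the slopes. We then choose the treated law so that the derivative of the population estimand in this sum vanishes under both hypotheses.

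\emph{The prior.} Take $\alpha=1$, $S_c=I$, and $k'=\lfloor\min\{k-1,1/\lambda\}\rfloor$. Form $k'$ cells of $k'J$ coordinates each. Independently choose one coordinate uniformly in each cell and give it slope $a$. The sum of the slopes is $\vartheta=k'a$, and
\[
\tfrac14c_1\min\{k\lambda,1\}\le\vartheta\le c_1,\qquad\sigma_c^2=\vartheta a\le ka^2 .
\]
The exponential moment in Lemma \ref{l:test} is at most $(1+\sqrt J/(k'J))^{k'}\to1$. So $\mathrm{TV}(P_{\beta^0},\bar P)\to0$, whatever the law of $T$. With $\alpha'$ from the lemma, put $\omega=(\alpha'-1)/\vartheta=O(a)$.

\emph{The treated law.} Let $T=(\zeta,\xi,\dots,\xi)$ for a pair $(\zeta,\xi)$ to be chosen. The treated index is $\zeta$ under the null. Under every alternative it is $\zeta+d$, where $d=\vartheta(\xi+\omega\zeta)$. Define
\[
\Phi_{\vartheta,\omega}(z,x)=\Big(x\psi'(z),\ \ x(x+\omega z)\int_0^1\psi''\big(z+t\vartheta(x+\omega z)\big)\,dt\Big).
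\]
This is continuous in $(\vartheta,\omega)$, and $\Phi_{0,0}(z,x)=(x\psi'(z),x^2\psi''(z))$.

Choose points with $\psi''(z_+)>0>\psi''(z_-)$ and $\psi'''(z_0)\ne0$. Choose $u_+,u_->0$ with
\[
6\psi''(z_0)+2u_+\psi''(z_+)+2u_-\psi''(z_-)=0 .
\]
Place mass $1$ at $(z_0,2)$, mass $2$ at $(z_0,-1)$, mass $u_+$ at each of $(z_+,\pm1)$, and mass $u_-$ at each of $(z_-,\pm1)$. Under this measure, $\Phi_{0,0}$ integrates to zero and $x^3\psi'''(z)$ integrates to $6\psi'''(z_0)\ne0$.

The two vectors $\Phi_{0,0}(z_+,\pm1)=(\pm\psi'(z_+),\psi''(z_+))$ are linearly independent. For small $(\vartheta,\omega)$, we can therefore make $\Phi_{\vartheta,\omega}$ integrate to zero by adjusting the masses at these two points, and the adjustments tend to zero with $(\vartheta,\omega)$. Take $c_1$ small enough that the masses stay positive, and normalize to obtain the law of $(\zeta,\xi)$. It satisfies
\begin{equation}\label{eq:zero}
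\E[\xi\psi'(\zeta)]=\E[\xi\psi'(\zeta+d)]=0 .
\end{equation}
By continuity, after decreasing $c_1$ if necessary, it also satisfies
\begin{equation}\label{eq:third}
\Big|\E\Big[(\xi+\omega\zeta)^3\int_0^1t(1-t)\psi'''(\zeta+td)\,dt\Big]\Big|\ge c>0 .
\end{equation}

\emph{Membership in the model.} By \eqref{eq:zero}, under the null and under every alternative, only the first coordinate of $m_t(\beta_c)$ can be nonzero. That coordinate is bounded and $\Sigma_c=I$, so \eqref{eq:V} holds. The other conditions are immediate.

\emph{Separation.} Suppose first that $\vartheta^3\ge n^{-1/2}$. Apply \eqref{eq:trap} to $f(t)=\E\psi(\zeta+td)$. By \eqref{eq:zero}, both $f'(0)$ and $f'(1)$ are $O(\vartheta|\omega|)=O(\vartheta a)$. This is $o(\vartheta^3)$, because $a\le n^{-3/8}$ and $\vartheta^2\ge n^{-1/3}$. By \eqref{eq:third}, it follows that $|f(1)-f(0)|\ge c\vartheta^3$. Under every alternative,
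\[
\mu_c-F(\beta^0)=\frac1n\sum_i\big[\psi(\zeta_i+d_i)-\psi(\zeta_i)\big]
\]
has mean $f(1)-f(0)$ and standard deviation $O(\vartheta/\sqrt n)=o(\vartheta^3)$. So \eqref{eq:sep} holds with $r$ of order $\vartheta^3$, as required.

If $\vartheta^3<n^{-1/2}$, use the treated law $T=(1,0,\dots,0)$ instead. For it, \eqref{eq:V} holds at every parameter, and the parametric term gives $\cR(\cQ)\ge cn^{-1/2}\ge c\vartheta^3$. This is the only treated law to which we apply the parametric term in this proof.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}

\begin{proof}
Part (a) combines Theorems \ref{t:gauss} and \ref{t:upper}. Part (b) also uses Theorem \ref{t:cubic}.

For (c), if $k^2\log p=O(\sqrt n)$, then $\rho_n\le k^2\lambda^2=O(n^{-1/2})$ and $(k\lambda)^3=O(n^{-3/4})$. Conversely, $\cR(\cP)=O(n^{-1/2})$ implies $\rho_n=O(n^{-1/2})$. If the minimum defining $\rho_n$ is its first term, we are done. If it is the second, use
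\begin{equation}\label{eq:impl}
(k\lambda^2)^{2/3}=O(n^{-1/2})\ \Longrightarrow\ k\log p=O(n^{1/4})\ \Longrightarrow\ k^2\log p=O(\sqrt n).
\end{equation}
\end{proof}

\subsection{Proof of Theorem \ref{t:lambda}}

\begin{proof}
(a) Put $\Delta=\tilde\beta-\beta$ and $Q=\|X_t\Delta\|_n^2$. We first show that $Q=O_p(r_n)$. On the event of Lemma \ref{l:lasso}, $\|\Delta\|_1\le2R$. By the bound on $A$ in Appendix \ref{app:upper}, $Q\le4A^2R^2=O_p(k^2\lambda^2)$. This suffices if $\Lambda=\infty$.

Let $\Lambda<\infty$. The condition $\Sigma_t\preceq\Lambda\Sigma_c$ implies $\Sigma_t^{1/2}\Sigma_c^{-1}\Sigma_t^{1/2}\preceq\Lambda I$. So $\bar g_j=\Lambda^{-1/2}\Sigma_te_j$ satisfies
\[
\bar g_j^\top\Sigma_c^{-1}\bar g_j\le(\Sigma_t)_{jj}\le K^2 .
\]
By a union bound, \eqref{eq:oracle} holds for all $\bar g_j$ with probability $1-o(1)$. All entries of $\hat\Sigma_t-\Sigma_t$ are at most $C\lambda$ in absolute value with probability $1-o(1)$. Hence every $g_j$ can be balanced, for a constant $C_2$ that does not depend on $\Lambda$.

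By Proposition \ref{p:bal} and a union bound over $j$, the objective of Step 2$'$ at $\beta$ is $O_p(\lambda+k\lambda^2)$. This is $O_p(\lambda)$ because $k\lambda\le1$. The objective at $\tilde\beta$ is no larger, so $\|\hat\Sigma_t\Delta\|_\infty=O_p(\sqrt\Lambda\,\lambda)$. Therefore
\[
Q\le\|\Delta\|_1\|\hat\Sigma_t\Delta\|_\infty=O_p(\sqrt\Lambda\,k\lambda^2),
\]
and the two bounds together give $Q=O_p(r_n)$.

Proposition \ref{p:bal} also applies to the third fold. It shows that $w=\psi'(X_t\beta)$ is feasible in Step 3$'$ with probability $1-o(1)$. The solution then has $\|w-\psi'(X_t\tilde\beta)\|_n\le M\sqrt Q$. The same proposition gives
\[
\check\mu_c-\mu_c=\gamma^\top\varepsilon+\big[F(\tilde\beta)-F(\beta)-\nabla F(\tilde\beta)^\top\Delta\big]+\big\langle\psi'(X_t\tilde\beta)-w,\ X_t\Delta\big\rangle_n+O_p(k\lambda^2).
\]
In absolute value, the bracket is at most $MQ/2$ and the inner product is at most $MQ$. Finally, $\gamma$ is a function of the first two folds, $X_t$, and the covariates of the third fold. Conditionally on these, $\gamma^\top\varepsilon$ is centered with variance at most $C/n$. This proves (a).

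(b) The condition on $r_n$ implies $k\lambda\to0$, so (a) applies and its remainder is $o_p(s_n)$. Under the same conditioning, and on the event $s_n^2\ge c/n$, the Lyapunov ratio is at most
\[
C\|\gamma\|_\infty\|\gamma\|_2^2/s_n^3=O(n^{-1/6}).
\]
The conditional central limit theorem and dominated convergence give the claim.

(c) The lower bound is Theorem \ref{t:gauss} with
\[
m=\big\lfloor\min\{k-1,\ \sqrt\Lambda/2,\ (k\lambda^2)^{-1/3}\}\big\rfloor\ge1 .
\]
If $\cR(\cP_\Lambda)=O(n^{-1/2})$, then this bound, \eqref{eq:impl}, and $r_n\le k^2\lambda^2$ give $r_n=O(n^{-1/2})$. Conversely, $r_n=O(n^{-1/2})$ implies $k\lambda=O((\log p)^{-1/2})$, and (a) gives $\cR(\cP_\Lambda)=O(n^{-1/2})$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Athey et al.(2018)]{aiw}
Athey, S., Imbens, G. W., and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \emph{Journal of the Royal Statistical Society, Series B}, 80, 597--623.

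\bibitem[Cai and Guo(2017)]{cg}
Cai, T. T., and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Annals of Statistics}, 45, 615--646.

\bibitem[Cand\`es and Tao(2007)]{ct}
Cand\`es, E., and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Annals of Statistics}, 35, 2313--2351.

\bibitem[Chatterjee and Dembo(2016)]{cd}
Chatterjee, S., and Dembo, A. (2016). Nonlinear large deviations. \emph{Advances in Mathematics}, 299, 396--450.

\bibitem[Collier et al.(2017)]{cct}
Collier, O., Comminges, L., and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Annals of Statistics}, 45, 923--958.

\bibitem[Gu et al.(2026)]{gu}
Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

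\bibitem[Guo et al.(2019)]{gwcl}
Guo, Z., Wang, W., Cai, T. T., and Li, H. (2019). Optimal estimation of genetic relatedness in high-dimensional linear models. \emph{Journal of the American Statistical Association}, 114, 358--369.

\bibitem[Hirshberg and Wager(2018)]{hw}
Hirshberg, D. A., and Wager, S. (2018). Debiased inference of average partial effects in single-index models. arXiv:1811.02547.

\bibitem[Javanmard and Montanari(2014)]{jm14}
Javanmard, A., and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{Journal of Machine Learning Research}, 15, 2869--2909.

\bibitem[Ledoux and Talagrand(1991)]{ledoux}
Ledoux, M., and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

\bibitem[Liang and Tan(2025)]{lt}
Liang, L., and Tan, Z. (2025). Debiased prediction inference with non-sparse loadings in misspecified high-dimensional regression models. arXiv:2507.10944.

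\bibitem[Meza Lopez(2025)]{meza}
Meza Lopez, I. (2025). Residual balancing for non-linear outcome models in high dimensions. arXiv:2511.00324.

\bibitem[Negahban et al.(2012)]{neg}
Negahban, S. N., Ravikumar, P., Wainwright, M. J., and Yu, B. (2012). A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers. \emph{Statistical Science}, 27, 538--557.

\bibitem[Pisier(1981)]{pisier}
Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.

\bibitem[Vershynin(2018)]{versh}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Yatracos(1985)]{yat}
Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics}, 13, 768--774.

\bibitem[Zhang(2002)]{zhang}
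Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. \emph{Journal of Machine Learning Research}, 2, 527--550.

\end{thebibliography}
\end{document}
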